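# Cheapest-First Sampling for Agnostic Regression with Nonuniform Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic least-squares regression in a $d$-dimensional function space needs $\Theta(d/\epsilon)$ evaluations in the worst case. When evaluations have different prices, the quantity to minimize is their total cost, whose optimal value has been known only in special cases. We determine it for every space, measure and cost function, up to a constant factor and an arbitrarily small relative change in $\epsilon\le1$. The answer is an explicit spectral integral. It is attained by a linear estimator whose sample is drawn in advance and uses only the order of the prices. The lower bound holds for all adaptive randomized algorithms. For polynomials with algebraically growing costs, we obtain the exact order in both $d$ and $\epsilon$.

## 1 Introduction

Fitting a linear model from few labels is a basic task in active learning and scientific machine learning. Given a measure $\mu$ and a $d$-dimensional space $V\subset L^2(\mu)$, we would like to solve

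$$\text{minimize}\quad\|f-g\|^2\qquad\text{subject to}\quad g\in V,$$

where $f$ is arbitrary and accessible only through point evaluations. Sampling by leverage scores, also called Christoffel sampling, gives a $(1+\epsilon)$-approximation from $O(d\log d+d/\epsilon)$ evaluations, by a line of work including [1, 2]. Chen and Price [3] showed that the worst-case number is $\Theta(d/\epsilon)$. See [4, 5] for the parallel development in approximation theory.

These results charge the same amount for every evaluation. However, a simulation can be much slower near the boundary of its parameter range, and some labels need a more expensive expert than others. If evaluating $f$ at $x$ costs $c(x)$, then the sample $S$ and the output $\hat f\in V$ should solve

$$\text{minimize}\quad\mathbb E\sum_{x\in S}c(x)\qquad\text{subject to}\quad\mathbb E\|f-\hat f\|^2\le(1+\epsilon)\min_{g\in V}\|f-g\|^2\ \text{ for all }f.$$

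If $f\in V$ and the domain is finite, one buys a cheapest basis. The matroid greedy algorithm finds it from the order of the prices alone [6, 7], and the same scan is used for exact matrix completion with column costs in [8]. A cheapest basis can be arbitrarily ill-conditioned, so it gives no agnostic guarantee.

In the agnostic case with two prices, free and unit, Rajaraman, Devvrit and Awasthi [9] use $O(R/\epsilon)$ paid labels, where $R$ is the total leverage of the paid points. The closest work to ours is by Adcock [10], who studies general $c$. He bounds the cost of weighted least squares with i.i.d. samples through the Christoffel function and a Remez constant. For univariate polynomials with algebraically growing costs, he proves optimality up to logarithmic factors. To our knowledge, the optimal cost for general $V$ and $c$ has remained open, even up to logarithmic factors.

We solve this problem. Let $H_t$ be the Gram matrix of an orthonormal basis of $V$ on the region $\{c>t\}$, and let $\tau=\epsilon/(1+\epsilon)$. When $\mu$ has no atoms, the answer is

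$$\Phi(\epsilon)=\frac1\tau\int_0^\infty\sum_{j:\ \lambda_j(H_t)>\tau}\lambda_j(H_t)\,dt.$$

A small modification covers atoms, and hence finite pools. Theorem 3 shows that the optimal cost satisfies, for $\epsilon\le1$ and $0<\eta<1$,

$$\mathrm{OPT}((1+\eta)\epsilon)=O(\eta^{-2})\,\Phi(\epsilon),\qquad \mathrm{OPT}((1-\eta)\epsilon)=\Omega(\eta)\,\Phi(\epsilon),$$

with absolute constants. For comparison, $d/\tau$ leverage-score samples cost the same integral taken over *all* eigenvalues. That integral can be infinite, whereas $\Phi$ is always finite.

The main difficulty is to treat all price levels at once. We first run the cheapest-first scan on the nonnegative subspaces of an indefinite quadratic form. This gives one oblique projection onto $V$ that is economical at every level. We then estimate this projection by sampling, with no logarithmic loss at any level. For the lower bound, we combine hard instances for the different levels into one Gaussian prior.

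### 1.1 Preliminaries

Let $\mu$ be a finite measure on a standard Borel space $X$, and let $c:X\to(0,\infty)$ be measurable. A finite pool corresponds to counting measure. Fix a real orthonormal basis $u=(u_1,\dots,u_d)^\top$ of $V$, and write

$$Uv=\langle v,u(\cdot)\rangle,\qquad\theta(f)=\int uf\,d\mu,\qquad Pf=U\theta(f).$$

Norms are $L^2$ norms for functions, Euclidean norms for vectors and operator norms for matrices.

An algorithm knows $\mu,V,c$. It evaluates $f$ at points chosen adaptively and at random, stops almost surely, and outputs $\hat f=U\hat\theta$. It pays $c(S)=\sum_{x\in S}c(x)$ for the set $S$ of evaluated points, and its *cost* is $\sup_f\mathbb E\,c(S)$. It is *$\epsilon$-accurate* if

$$\mathbb E\|\hat\theta-\theta(f)\|^2\le\epsilon\|f-Pf\|^2$$

for every measurable square-integrable $f$. By Pythagoras, this is the constraint above. $\mathrm{OPT}(\epsilon)$ is the infimum of the costs of $\epsilon$-accurate algorithms.

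For square-integrable $b:X\to\mathbb R^d$ and $\gamma>0$, define, with $1/0=\infty$,

$$p(x)=\min\Big\{\frac1{\mu\{x\}},\frac{\|b(x)\|^2}\gamma\Big\},\qquad n_\gamma(b,Y)=\int_Yp\,d\mu .$$

The procedure $\mathrm{Sample}(b,\gamma)$ keeps each atom $x$ independently with probability $\mu\{x\}p(x)$. On the rest of $X$ it draws a Poisson process with intensity $p\,d\mu$. It returns the resulting finite set $S$ and the Horvitz–Thompson estimator $Bh=\sum_{x\in S}b(x)h(x)/p(x)$. For every fixed $h$,

$$\mathbb E\,Bh=\int bh\,d\mu,\qquad\mathbb E\|Bh-\mathbb E\,Bh\|^2\le\gamma\|h\|^2.\tag{1}$$

Indeed, atoms kept with probability one contribute no variance, and $\|b\|^2/p=\gamma$ at all other points with $b\ne0$.

For $t\ge0$, put $X_t=\{c>t\}$ and $H_t=\int_{X_t}uu^\top d\mu$. Given $\epsilon>0$, let $\tau=\epsilon/(1+\epsilon)$. Let $\Pi_t$ be the spectral projection of $H_t$ for the eigenvalues greater than $\tau$, and let $k(t)$ be its rank. The general definition of $\Phi$ is

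$$N(t)=n_\tau(\Pi_tu,X_t),\qquad\Phi(\epsilon)=\int_0^\infty N(t)\,dt.$$

For a pool, $N(t)=\sum_{c(x)>t}\min\{1,\|\Pi_tu(x)\|^2/\tau\}$. We will use the bounds

$$k(t)\le N(t)\le k(t)/\tau.\tag{2}$$

The second follows from $H_t\preceq I$. For the first, let $(\lambda_j,\psi_j)$, $j\le k(t)$, be the orthonormal eigenpairs with $\lambda_j>\tau$. The functions $U\psi_j/\sqrt{\lambda_j}$ are orthonormal on $X_t$, so the sum of their squares integrates to $k(t)$ there. This sum is at most $\|\Pi_tu\|^2/\tau$, and it is at most $1/\mu\{x\}$ by Bessel's inequality.

## 2 Main Results

We begin with a routine that does not look at costs. Let $a:X\to\mathbb R^d$ be square-integrable with $\int au^\top d\mu=I$, and put $Af=\int af\,d\mu$. Then $UA$ is a projection onto $V$, in general an oblique one. The algorithm **OPS** estimates $Af$.

Each round solves for the directions that its sample determines stably, and passes the others to the next round. Correcting residuals with fresh samples is familiar from multilevel Monte Carlo approximation [11]. Here the unresolved subspace shrinks to zero, and we control where every round samples.

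> **OPS:** Oblique projection by sampling
>
> **Input:** $a$ and $0<\gamma\le1/64$
>
> **Initialize:** $T_0=\mathbb R^d$, $F_0=I$, $\theta_0=0$
>
> For $j=0,1,\dots$, while $T_j\ne\{0\}$:
> 1. Draw $(S_j,B)=\mathrm{Sample}(F_ja,\gamma_j)$, where $\gamma_j=4^{-j}\gamma$.
> 2. Define $G:T_j\to T_j$ by $Gv=B(Uv)$, and take a singular value decomposition $G=\sum_i\sigma_il_ir_i^\top$.
> 3. Let $T_{j+1}=\mathrm{span}\{r_i:\sigma_i<1/2\}$, and let $Z$ be the orthogonal projection onto it.
> 4. Put $G^\dagger=\sum_{\sigma_i\ge1/2}\sigma_i^{-1}r_il_i^\top$ and $D=(I-ZG)|_{T_{j+1}}$.
> 5. Put $F_{j+1}=D^{-1}Z(I-G)F_j$ and $R=(I-F_{j+1})G^\dagger$.
> 6. Put $\theta_{j+1}=\theta_j+RB(f-U\theta_j)$.
>
> **Output:** the last iterate $\hat\theta$

**Theorem 1.** *OPS stops almost surely. Its sample $S=\bigcup_jS_j$ does not depend on $f$, and $\hat\theta$ is linear in $f|_S$. For every measurable $Y$ and every $f$,*

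$$\mathbb E|S\cap Y|\le\tfrac43\,n_\gamma(a,Y),\qquad\big(\mathbb E\|\hat\theta-Af\|^2\big)^{1/2}\le14\sqrt\gamma\,\|f-UAf\|.$$

*Proof.* Only step 6 uses $f$, and it is linear. After termination, set $F_j=0$ and keep $\theta_j$ fixed. Write $\mathbb E_j$ for expectation given the rounds before $j$.

*Algebra.* We claim that $F_j$ is a projection onto $T_j$. Assume this for $j$. Since $G$ has norm at most $1/2$ on $T_{j+1}$, the map $D$ is invertible with $\|D^{-1}\|\le2$. For $v\in T_{j+1}$ we have $Z(I-G)F_jv=Dv$, so $F_{j+1}$ is a projection onto $T_{j+1}$.

On $T_j$ we have $G^\dagger G=I-Z$ and $ZG^\dagger=0$. Thus $F_{j+1}G^\dagger=-D^{-1}ZGG^\dagger$ has norm at most $2$, as does $G^\dagger$. Also $(I-F_{j+1})Z=0$. Consequently

$$F_{j+1}F_j=F_{j+1},\qquad F_{j+1}R=0,\qquad RG=(I-F_{j+1})|_{T_j},\qquad\|R\|\le4.\tag{3}$$

*Observation count.* For $v\in T_j$, (1) gives $\mathbb E_jGv=F_jAUv=v$ and $\mathbb E_j\|(I-G)v\|^2\le\gamma\|v\|^2$. By step 5 and induction,

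$$\mathbb E\|F_jv\|^2\le(4\gamma)^j\|v\|^2\qquad\text{for all }v\in\mathbb R^d.$$

Hence $\mathbb E\dim T_j\le\mathbb E\|F_j\|_{\mathrm F}^2\le(4\gamma)^jd$, which proves termination. Moreover, for every $x$,

$$\sum_j\frac{\mathbb E\|F_ja(x)\|^2}{\gamma_j}\le\frac{\|a(x)\|^2}\gamma\sum_j(16\gamma)^j\le\frac43\,\frac{\|a(x)\|^2}\gamma .$$

An atom is counted at most once in $S$, so the bound on $\mathbb E|S\cap Y|$ follows.

*Error.* Put $\rho=f-UAf$, so that $A\rho=0$. Put $e_j=\theta_j-(I-F_j)Af$. Then $f-U\theta_j=UF_jAf+\rho-Ue_j$, and (3) gives

$$e_0=0,\qquad e_{j+1}=e_j+R\zeta_j,\qquad\text{where }\zeta_j=B(\rho-Ue_j).$$

By (3) and induction, $F_je_j=0$. Therefore $\mathbb E_j\zeta_j=F_j(A\rho-e_j)=0$, and (1) gives $\mathbb E_j\|\zeta_j\|^2\le\gamma_j\|\rho-Ue_j\|^2$. For $s_j=(\mathbb E\|e_j\|^2)^{1/2}$ we obtain

$$s_{j+1}+\|\rho\|\le(1+4\sqrt{\gamma_j})(s_j+\|\rho\|).$$

Since $\sum_j4\sqrt{\gamma_j}=8\sqrt\gamma\le1$, we have $s_j\le(e^{8\sqrt\gamma}-1)\|\rho\|\le14\sqrt\gamma\|\rho\|$. After termination $e_j=\hat\theta-Af$, and Fatou's lemma completes the proof. ∎

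**Corollary 2.** *For $\epsilon\le1$, $\mathrm{OPT}(\epsilon)=O(\epsilon^{-1}\int c\|u\|^2d\mu)$.*

*Proof.* Take $a=u$ and $\gamma=\epsilon/196$. ∎

For unit costs this is the $O(d/\epsilon)$ bound of [3]. For general costs we need a better choice of $a$.

### 2.1 Recovery with Arbitrary Costs

**Problem:** Given any $\mu,V,c$ and $\epsilon$, find an accurate algorithm of least cost.

**Solution:** Consider the symmetric bilinear form

$$q(w,w')=\langle Pw,Pw'\rangle-(1-\tau)\langle w,w'\rangle$$

on $L^2(\mu)$. Call a subspace *admissible* if $q(w,w)\ge0$ on it. Equivalently, $\|w-Pw\|^2\le\epsilon\|Pw\|^2$ for all its elements. We build a $d$-dimensional admissible subspace, taking each new direction from the cheapest region that can supply one. The candidates at price $t$ are

$$E_t=\{\mathbf 1_{\{c\le t\}}\,Uv:\ \Pi_tv=0\}.$$

> **CFR:** Cheapest-first regression
>
> **Input:** $\epsilon>0$ and $0<\eta\le1$
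>
> **Initialize:** $W=\{0\}$
>
> 1. For $i=1,\dots,d$, let $t_i=\min\{t:k(t)\le d-i\}$. Choose $w_i\in E_{t_i}\setminus W$ with $q(w_i,W)=0$, and replace $W$ by $W+\mathbb Rw_i$.
> 2. Apply Gram–Schmidt to $w_1,\dots,w_d$, in this order, with the inner product $\langle Pw,Pw'\rangle$.
> 3. Put $v_i=\theta(w_i)$ and $a(x)=\sum_iw_i(x)v_i$.
> 4. Run OPS with $a$ and $\gamma=\eta^2\tau/42^2$.
>
> **Output:** $U\hat\theta$

On a finite pool, these steps are standard linear algebra and take expected polynomial time.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $\mu,V,c$ and $\epsilon>0$.*

*(a) For $0<\eta\le1$, CFR is $(1+\eta)\epsilon$-accurate. For every $t\ge0$ its sample satisfies*

$$\mathbb E|S\cap X_t|\le C(1+\epsilon)\eta^{-2}N(t).$$

*In particular, its cost is at most $C(1+\epsilon)\eta^{-2}\Phi(\epsilon)$.*

*(b) For $0<\eta<1$, $\ \mathrm{OPT}((1-\eta)\epsilon)\ge\eta\,\Phi(\epsilon)/258$.*

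The next three paragraphs prove the theorem.

**Correctness:** Admissible subspaces have an exchange property, like the independent sets of a matroid. This is classical in indefinite linear algebra [12], and we include the proof.

**Lemma 4.** *Let $W$ and $E$ be admissible with $\dim W<\dim E<\infty$. Then some $w\in E\setminus W$ satisfies $q(w,W)=0$. For any such $w$, the space $W+\mathbb Rw$ is admissible.*

*Proof.* Let $E_0=\{w\in E:q(w,W)=0\}$. The pairing $q$ on $E\times W$ has rank $\dim E-\dim E_0$. Suppose that $E_0\subseteq W$. Then every $w\in E_0$ has $q(w,w)=0$, so $q(w,E)=0$ by Cauchy–Schwarz on $E$. The rank is therefore at most $\dim W-\dim E_0$, a contradiction. The last claim holds because the cross terms vanish. ∎

The matrix $H_t$ is nonincreasing and right-continuous in $t$, equals $I$ at $t=0$, and tends to zero. Hence $k(t)$ is nonincreasing, right-continuous and eventually zero. So the minima $t_1\le\dots\le t_d$ exist, and exactly $k(t)$ of them exceed $t$.

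Put $L=I-H_t$. For $w=\mathbf 1_{\{c\le t\}}Uv$ we have $\|w\|^2=v^\top Lv$ and $\|Pw\|^2=v^\top L^2v$. The eigenvalues of $L$ on $\ker\Pi_t$ are at least $1-\tau$. Thus $E_t$ is admissible and has dimension $d-k(t)$. By Lemma 4, step 1 succeeds and keeps $W$ admissible. In particular $P$ is injective on $W$, so step 2 is well defined. After that step the $v_i$ are orthonormal, and $w_i$ still vanishes on $X_{t_i}$.

We have $\int au^\top d\mu=\sum_iv_iv_i^\top=I$, as OPS requires. For $z\in\mathbb R^d$, the function $w=\langle z,a\rangle$ belongs to $W$ and has $Pw=Uz$. Admissibility therefore gives

$$\int(a-u)(a-u)^\top d\mu\preceq\epsilon I.\tag{4}$$

Let $r=f-Pf$. Then $Af-\theta(f)=\int(a-u)r\,d\mu$ has norm at most $\sqrt\epsilon\|r\|$. It follows that $\|f-UAf\|^2\le(1+\epsilon)\|r\|^2$. By Theorem 1,

$$\big(\mathbb E\|\hat\theta-\theta(f)\|^2\big)^{1/2}\le\big(\sqrt\epsilon+14\sqrt{\gamma(1+\epsilon)}\big)\|r\|=(1+\eta/3)\sqrt\epsilon\,\|r\|.$$

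Since $(1+\eta/3)^2\le1+\eta$, CFR has the stated accuracy.

**Cost:** Fix $t$. Let $Q$ be the orthogonal projection onto $\mathrm{span}\{v_i:t_i>t\}$, which has dimension $k=k(t)$. On $X_t$ we have

$$a=Qa=Q\Pi_tu+Q(I-\Pi_t)u+Q(a-u).$$

The squared norm of the second term has integral at most $k\tau$ over $X_t$, because $(I-\Pi_t)H_t(I-\Pi_t)\preceq\tau I$. For the third term the integral is at most $k\epsilon$, by (4). Using (2),

$$n_\tau(a,X_t)\le3N(t)+3k+3k\epsilon/\tau\le(9+3\epsilon)N(t).$$

Also $n_\gamma\le(\tau/\gamma)n_\tau$. Theorem 1 now gives the bound on $\mathbb E|S\cap X_t|$. The identity $c(S)=\int_0^\infty|S\cap X_t|\,dt$ finishes part (a).

**Optimality:** A separate hard instance for each $t$ would not suffice, since an adaptive algorithm may spend at different levels on different inputs. We therefore prove lower bounds in a form that can be added.

A *prior* is a random function $f=\sum_ig_ih_i$, where the sum is finite, the $h_i$ are fixed square-integrable functions, and the $g_i$ are independent standard Gaussians. For a fixed finite set $S$, put

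$$\mathrm{Var}_f(S)=\operatorname{tr}\operatorname{Cov}\big(\theta(f)\mid f|_S\big),\qquad\mathrm{Res}_f=\mathbb E\|f-Pf\|^2.$$

This conditional covariance does not depend on the observed values. Given an algorithm's random seed, its queries and stopping decisions are functions of earlier answers. Its posterior is therefore the Gaussian obtained by conditioning on the final set $S$ as if that set were fixed (see [13]). So every algorithm satisfies

$$\mathbb E\|\hat\theta-\theta(f)\|^2\ge\mathbb E\,\mathrm{Var}_f(S).\tag{5}$$

Call a prior a *certificate of value $\beta$ for $Y$* if

$$\mathrm{Var}_f(S)+|S\cap Y|\ge(1-\eta)\epsilon\,\mathrm{Res}_f+\beta\qquad\text{for every finite }S.$$

**Lemma 5.** *Every $X_t$ has a certificate of value at least $\eta N(t)/258$.*

*Proof.* Write $Y=X_t$, $k=k(t)$ and $z=\Pi_tu$. We construct three priors and take the best one.

*1. Rank.* With the eigenpairs used for (2), let $f=\mathbf 1_Y\sum_{j\le k}g_jU\psi_j/\lambda_j$. Then $\theta(f)=\sum_jg_j\psi_j$ and

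$$\mathrm{Res}_f=\sum_{j\le k}(1/\lambda_j-1)\le k/\epsilon.$$

Each point of $Y$ reveals one linear functional of $g$, and other points reveal nothing. Hence $\mathrm{Var}_f(S)\ge k-|S\cap Y|$, and $f$ has value $\eta k$. If $\epsilon>1$, then $N(t)\le2k$ by (2), and we are done. Assume from now on that $\epsilon\le1$.

*2. Heavy atoms.* Let $Y'=\{x\in Y:\mu\{x\}\|z(x)\|^2\ge2\epsilon\}$, a finite set. Take

$$f=\sum_{x\in Y'}\frac{g_x\mathbf 1_{\{x\}}}{\mu\{x\}\|z(x)\|}.$$

Then $\Pi_t\theta(f)=\sum_xg_xz(x)/\|z(x)\|$, so $\mathrm{Var}_f(S)\ge|Y'|-|S\cap Y|$. Also $\mathrm{Res}_f\le\mathbb E\|f\|^2\le|Y'|/(2\epsilon)$. This prior has value $|Y'|/2$.

*3. The remaining mass.* Let $m=\int_{Y\setminus Y'}\|z\|^2d\mu$. We find a certificate of value $\eta m/(128\epsilon)$, and may assume $m>0$. There are finitely many disjoint cells $C_i\subseteq Y\setminus Y'$ for which the vectors $z_i=\mu(C_i)^{-1/2}\int_{C_i}z\,d\mu$ satisfy

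$$0<\|z_i\|^2\le2\epsilon,\qquad m':=\sum_i\|z_i\|^2\ge m/2.$$

To obtain them, first approximate $z$ by a simple function, which gives the second condition. Then refine the partition until $\int_{C_i}\|z\|^2d\mu\le2\epsilon$ on each cell. This is possible because the heavy atoms were removed, and it cannot decrease $m'$. Finally, discard the cells that contribute zero.

Put $n_0=m'/(32\epsilon)$. If $k>n_0$, the first prior has the required value. Otherwise we use a linear signal with Gaussian noise, as in the lower bound of [3]:

$$f=\sum_iy_i\frac{\mathbf 1_{C_i}}{\sqrt{\mu(C_i)}},\qquad y_i=\langle g,z_i\rangle+\|z_i\|\xi_i.$$

Here $g$ is standard Gaussian on the range of $\Pi_t$, and the $\xi_i$ are independent standard Gaussians. We have $\mathrm{Res}_f\le2m'$ and $\Pi_t\theta(f)=\sum_iy_iz_i$.

Suppose that $S$ meets $n\le n_0$ cells, indexed by $\mathcal I$. The posterior precision of $g$ is $J=I_k+\sum_{i\in\mathcal I}z_iz_i^\top/\|z_i\|^2$, whose trace is $k+n\le2n_0$. Put $K=\sum_{i\notin\mathcal I}z_iz_i^\top$, so that $\operatorname{tr}K\ge m'-2\epsilon n\ge m'/2$. The vector $\Pi_t\theta(f)$ is the sum of $Kg$, a known term and independent noise. By Cauchy–Schwarz,

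$$\mathrm{Var}_f(S)\ge\operatorname{tr}(KJ^{-1}K)\ge\frac{(\operatorname{tr}K)^2}{\operatorname{tr}J}\ge4\epsilon m'.$$

Now multiply $f$ by $(n_0/(4\epsilon m'))^{1/2}$. The rescaled prior has $\mathrm{Var}_f(S)+|S\cap Y|\ge n_0$ for every $S$, and $\epsilon\,\mathrm{Res}_f\le n_0/2$. Its value is $n_0/2\ge m/(128\epsilon)$.

If $\beta$ is the best value found, then $N(t)\le|Y'|+2m/\epsilon\le2\beta+256\beta/\eta$. ∎

Let $\beta(t)$ be the supremum of the values of certificates for $X_t$. It is nonincreasing, because a certificate for a set is also one for every larger set. Fix $\beta<\eta\Phi(\epsilon)/258$. By Lemma 5 and approximation by Riemann sums, there are $h>0$ and certificates $f_1,\dots,f_\ell$ for $X_h,X_{2h},\dots,X_{\ell h}$ whose values sum to at least $\beta/h$.

Take these priors independent, and put $f=\sqrt h\sum_jf_j$. Then $\mathrm{Res}_f=h\sum_j\mathrm{Res}_{f_j}$. Revealing each $f_j|_S$ separately can only reduce the posterior variance, so $\mathrm{Var}_f(S)\ge h\sum_j\mathrm{Var}_{f_j}(S)$. Finally, $h\sum_j|S\cap X_{jh}|\le c(S)$. Adding the certificate inequalities gives

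$$\mathrm{Var}_f(S)+c(S)\ge(1-\eta)\epsilon\,\mathrm{Res}_f+\beta\qquad\text{for every finite }S.\tag{6}$$

By (5), a $(1-\eta)\epsilon$-accurate algorithm has $\mathbb E\,\mathrm{Var}_f(S)\le(1-\eta)\epsilon\,\mathrm{Res}_f$. Hence $\mathbb E\,c(S)\ge\beta$. This proves part (b) and completes the proof of Theorem 3. ∎

**Corollary 6.** *Let $\epsilon\le1$.*

1. *(Only the order matters.) For $\eta\le1/2$, one nonadaptive algorithm is $\frac{1+\eta}{1-\eta}\epsilon$-accurate and costs $O(\eta^{-3})\,\mathrm{OPT}(\epsilon)$ simultaneously for all cost functions $\varphi\circ c$, where $\varphi$ is positive, continuous and nondecreasing.*
2. *(Fixed budget.) There is a $4\epsilon$-accurate algorithm that spends $O(\Phi(\epsilon))$ on every run.*
3. *(Constant success probability.) Suppose that an algorithm achieves $\|\hat\theta-\theta(f)\|^2\le\frac\epsilon{600}\|f-Pf\|^2$ with probability at least $2/3$ for every $f$. Then its cost is $\Omega(\Phi(\epsilon))$.*
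4. *(Random labels.) Suppose that each query at $x$ costs $c(x)$ and returns a fresh label from an unknown conditional law, and that error is the mean squared prediction error. Then Theorem 3 holds with the atomless formula for $\Phi$.*

*Proof.* For (1), run CFR with parameter $\epsilon/(1-\eta)$. Every nonempty set $\{\varphi\circ c>s\}$ is one of the $X_t$, and $N(t)$ depends only on the set $X_t$. Integrate the bound of Theorem 3(a) over $s$, and apply Theorem 3(b) to $\varphi\circ c$.

For (2), take $\eta=1$. Before evaluating $f$, redraw the whole design until $c(S)\le2\,\mathbb E\,c(S)$. This conditions on an event of probability at least $1/2$, so it at most doubles the excess error.

For (3), use (6) with $\eta=1/2$. By Markov's inequality, $\|\hat\theta-\theta(f)\|^2\le\epsilon\,\mathrm{Res}_f/100$ with probability at least $1/2$. A Gaussian vector $\zeta$ with any mean and with covariance trace $v$ satisfies $\mathbb Ee^{-s\|\zeta\|^2}\le(1+2sv)^{-1/2}$. Taking $s=25/v$ gives $\Pr(\|\zeta\|^2<v/50)\le1/4$. Applying this to the posterior shows that $\mathrm{Var}_f(S)\le\epsilon\,\mathrm{Res}_f/2$ with probability at least $1/4$. On that event $c(S)\ge\beta$.

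For (4), write the label as $f(x,\omega)$ with $\omega$ uniform on $[0,1]$, and work on the atomless space $X\times[0,1]$. A label query is an evaluation at a random $\omega$, so the lower bound applies. The intensities used by CFR depend only on $x$, so CFR can be run with label queries. ∎

**Tightness:** Two examples show that neither the factor $\eta$ in Theorem 3(b) nor the factor $1+\epsilon$ in Theorem 3(a) can be improved in order. Both use counting measure. We note that least squares on a fixed set with Gram matrix $L\succeq I/(1+\epsilon)$ is $\epsilon$-accurate, since it corresponds to an $a$ with $\int aa^\top d\mu=L^{-1}$, which gives (4).

For the first example, take two points with costs $\delta<1$ and $1$. Let $d=1$, and let $u$ take the values $\sqrt{1-\lambda}$ and $\sqrt\lambda$, where $\lambda/(1-\lambda)=(1+\delta)\epsilon$. Then $\Phi(\epsilon)\ge1$. Reading only the first point is $(1+\delta)\epsilon$-accurate, and reading both is exact. Reading the second with probability $\eta+\delta$ therefore gives $\mathrm{OPT}((1-\eta)\epsilon)\le\eta+2\delta$, with $\delta$ arbitrarily small.

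For the second example, let $\epsilon>1$ and $d=\lceil1+\epsilon\rceil$. The pool consists of points $x_1,\dots,x_{d-1}$ of cost $1/d$, a set $Y$ of $d$ points of cost $1$, and a point $x_*$ of cost $\epsilon$. Let $\chi_0,\dots,\chi_{d-1}$ be an orthonormal basis of $\mathbb R^Y$ with $\chi_0=d^{-1/2}\mathbf 1_Y$. Let $V$ have the orthonormal basis

$$u_0=\sqrt{1-\tau}\,\chi_0+\sqrt\tau\,\mathbf 1_{\{x_*\}},\qquad u_j=\sqrt{1-\tau}\,\mathbf 1_{\{x_j\}}+\sqrt\tau\,\chi_j\quad(1\le j<d).$$

Here $k(t)=1$ on $[1/d,1)$ and $k(t)=0$ for $t\ge1$. So $\Phi(\epsilon)\le4$ by (2).

Take the prior $f=gu_0/\sqrt{1-\tau}+\xi/\sqrt d$, with $\xi$ standard Gaussian on $Y$. Then $\mathrm{Res}_f\le1/d+1-\tau\le2/(1+\epsilon)$, and

$$\langle f,u_0\rangle=\frac g{\sqrt{1-\tau}}+\frac{\sqrt{1-\tau}}d\sum_{x\in Y}\xi_x.$$

A query at $x\in Y$ reveals $g+\xi_x$. Suppose that $S$ omits $x_*$ and contains $n$ points of $Y$. Then $g$ has posterior variance $1/(1+n)$. After the observations are substituted, its coefficient above is at least $\tau/\sqrt{1-\tau}$. Hence $\mathrm{Var}_f(S)\ge\epsilon/(2+2n)$.

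Now consider a $2\epsilon$-accurate algorithm of cost $\Gamma<\epsilon/2$. With probability at least $1/2$ it spends at most $2\Gamma$, so (5) gives $\epsilon/(4+8\Gamma)\le4$. We conclude that $\mathrm{OPT}(2\epsilon)\ge\epsilon/32-1/2$.

In this example each price level is easy on its own. Reading $\{x_1,\dots,x_{d-1},x_*\}$ is $\epsilon$-accurate, and so is reading everything except $x_*$. Thus the levels can conflict when $\epsilon$ is large, whereas Theorem 3 shows that for bounded $\epsilon$ one design serves all of them.

### 2.2 Polynomials with Algebraically Growing Cost

**Problem:** Let $\mu$ be Lebesgue measure on $(-1,1)$, let $V$ be the polynomials of degree less than $d$, and let $c(x)=(1-x^2)^{-\alpha}$ with $\alpha>0$. Costs of this type are treated in [10] up to logarithmic factors.

**Solution:** We evaluate $\Phi$.

**Corollary 7.** *There is an absolute constant $\epsilon_0>0$ such that, for $d\ge2$ and $\epsilon\le\epsilon_0$,*

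$$\mathrm{OPT}(\epsilon)\asymp\begin{cases}d/\epsilon,&\alpha<1/2,\\ (d\log d)/\epsilon,&\alpha=1/2,\\ d^{2\alpha}/\epsilon,&1/2<\alpha<1,\\ (d^2/\epsilon)\log(1/\epsilon),&\alpha=1,\\ (d^2/\epsilon)^\alpha,&\alpha>1.\end{cases}$$

*The implied constants depend only on $\alpha$.*

*Proof.* We use the classical estimate for Christoffel functions [14, Section 6.3]. For the weight $(1-x^2)^\nu$ with $\nu\in\{0,1\}$, the sum of the squares of the first $d$ orthonormal polynomials is of order $d(\sqrt{1-x^2}+1/d)^{-2\nu-1}$, uniformly in $x$.

Let $u$ be the orthonormal Legendre basis. The derivative of its element of degree $j$ is $\sqrt{j(j+1)}$ times the orthonormal polynomial of degree $j-1$ for $\nu=1$. With $\Delta(x)=\sqrt{1-x^2}/d+1/d^2$, we get

$$\|u(x)\|^2\asymp\Delta(x)^{-1},\qquad\|u'(x)\|^2\lesssim\Delta(x)^{-3}.$$

For $t\ge1$ write $t=s^{-\alpha}$, so that $X_t=\{1-x^2<s\}$. Integration gives

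$$h(s):=\operatorname{tr}H_t\asymp\min\{d^2s,\,d\sqrt s\}.$$

If $|y-x|\le\kappa\Delta(x)$, then $|\Delta(y)-\Delta(x)|\le\sqrt{2\kappa}\,\Delta(x)$. For a small absolute constant $\kappa$, the derivative bound then gives $\langle u(x),u(y)\rangle\ge\|u(x)\|^2/2$. Each component of $X_t$ has length at least $s/2$, and $s/\Delta(x)\gtrsim h(s)$ on $X_t$. Therefore

$$\operatorname{tr}H_t^2=\iint_{X_t\times X_t}\langle u(x),u(y)\rangle^2\,dx\,dy\gtrsim\int_{X_t}\|u\|^2\min\{1,s/\Delta\}\,dx\gtrsim h\min\{1,h\}.$$

On the other hand, every eigenvalue of $H_t$ is at most $\min\{1,h\}$. Splitting the spectrum at $\tau$ gives

$$\operatorname{tr}H_t^2\le\tau h+\min\{1,h\}\,\tau N(t).$$

For small $\epsilon_0$, these two bounds give $N(t)\gtrsim h/\epsilon$ whenever $s$ exceeds a large constant times $\epsilon/d^2$. We always have $N(t)\le h/\tau$, and $N(t)=0$ when $h\le\tau$. For $t<1$ we have $N(t)=d/\tau$. Altogether,

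$$\Phi(\epsilon)\asymp\frac1\epsilon\Big(d+d\int_{1/d^2}^1s^{-\alpha-1/2}\,ds+d^2\int_{\epsilon/d^2}^{1/d^2}s^{-\alpha}\,ds\Big).$$

This has the stated order in each of the five cases. Theorem 3 gives $\Phi(2\epsilon)\lesssim\mathrm{OPT}(\epsilon)\lesssim\Phi(\epsilon/2)$, which completes the proof. ∎
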